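# The Exact Approximability of Fixed-Price Marketing with Known Valuations and XOS Influence, for Every Externality Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller gives a digital good to some buyers for free and posts one price for the others. A buyer's value is a non-decreasing function, her *externality curve*, of the influence she receives from current owners. For known valuations and XOS influence (a maximum of weighted sums), we determine the approximation threshold of this problem for every family of curves, concave or not. For the curve $x^r$ it is $r^r/(r+1)^{r+1}$. One randomized algorithm comes arbitrarily close to all these thresholds, and exceeding any of them is NP-hard. For known weights, concave curves and arbitrarily distributed inherent values, the threshold under XOS influence is $1/4$.

When influence is a single weighted sum, we prove two results under the Unique Games Conjecture. Our guarantee for known valuations is within a factor two of the best possible, and the $\frac12$-approximation of Mirrokni, Roch and Sundararajan cannot be extended to monotone hazard rate distributions.

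## 1 Introduction

Network effects come in many shapes. The first few friends who join a messaging service matter most, so value is concave in adoption. A tool for group work gains value from pairs of colleagues who use it, so value can be convex. A marketplace may be worth little until it reaches a critical mass, and then saturate. In each case a seller can create demand by giving copies away.

Mirrokni, Roch and Sundararajan [16] formalized a way of doing so that avoids personalized and changing prices: *choose a set of buyers to receive the good for free, and offer it to everyone else at one price.* Purchases then spread as a cascade. For concave externalities they gave a $\frac18$-approximation when valuations are known, and a $\frac12$-approximation when inherent values have a non-decreasing density. They asked whether a monotone hazard rate would suffice for the second result.

That result, like much of the theory of viral marketing, depends on submodularity. Known valuations, decreasing densities and critical-mass effects can each destroy it. The underlying question is therefore how much of the optimal revenue an efficient seller can earn without submodularity, and how the answer depends on the shape of the externality.

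**Our Results.** We answer this question exactly when valuations are known and influence is XOS. Informally, a buyer belongs to one or more social circles and responds to the one in which the good has the greatest weight. For a single curve $f$, the threshold is

$$\rho(f)=\inf_{y:\,f(y)>0}\ \sup_{0\le q\le1}\ \frac{(1-q)\,f(qy)}{f(y)}. \tag{1}$$

Section 2 gives the formula for an arbitrary family of curves. For every $\epsilon>0$, ratio $\rho-\epsilon$ is achievable in randomized polynomial time (Theorem 1), and ratio $\rho+\epsilon$ is NP-hard (Theorem 2).

| Curves | Threshold |
|---|---|
| all curves $\omega+bx^r$ with $\omega,b\ge0$, for fixed $r>0$ | $r^r/(r+1)^{r+1}$ |
| $\sqrt x$ | $2/(3\sqrt3)$ |
| all concave curves | $1/4$ |
| $x^2$, or the S-shaped $x^2/(1+x^2)$ | $4/27$ |
| $e^x-1$ | $0$ |

In particular, the threshold of a single curve is positive exactly when halving the influence always preserves a fixed fraction of the value (Corollary 1).

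The numerator in (1) is the revenue per head from seeding a fraction $q$ of a large market in which everyone influences everyone equally. Our main technical result (Proposition 1) says that the same trade-off between price and sales can be found efficiently on every network, however uneven its weights. The rule is to keep giving the good to a random buyer whose cascade is not strictly contained in another buyer's cascade.

We then allow random inherent values, with known weights and concave curves (Theorem 3). For arbitrary, even correlated, distributions and XOS influence, the threshold remains $1/4$. In the one-circle *graph model* of [16], we show under the Unique Games Conjecture (UGC) that ratio $1/2$ is hard for i.i.d. values with a monotone hazard rate. This answers the question of [16] in the negative.

Our exact hardness bounds use several circles per buyer. In the graph model we locate the threshold only between $\rho$ and $2\rho$, assuming the UGC. Our algorithms do not cover weights that are hidden from the seller.

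**More Related Work.** Hartline, Mirrokni and Sundararajan [12] introduced influence-and-exploit strategies with personalized prices. Fotakis and Siminelakis [9] improved their guarantees in the uniform additive model. Akhlaghpour et al. [2] study public prices that change over time, and Dou, Niculescu and Wu [7] study seeding and pricing in an aggregate market.

Submodularity of threshold cascades was established in [13,17]. Without it, influence maximization and target set selection are very hard to approximate [6,13,21]. Bicriteria algorithms such as [10] relax the coverage requirement and assume submodularity. Lowering a price instead relaxes the thresholds. The closest algorithm to ours is the random-permutation construction of target sets by Ackerman, Ben-Zwi and Wolfovitz [1], whose guarantee is in terms of degrees and thresholds.

Our reductions use long codes [5] in the manner of Feige's partition systems [8], together with the hardness of ordering problems due to Guruswami et al. [11]. The algorithm in Section 5 adapts Ore's observation on complements of minimal dominating sets [19]. A proof of the UGC [14] has recently been announced [18]. We keep the hypothesis explicit wherever it is used.

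## 2 Model

There is a set $V$ of $n$ buyers, and copies of the good cost nothing to produce.

**Externality Model.** Buyer $i$ has finitely many *circles*. Circle $k$ is a vector $(w^k_{ij})_{j\in V}$ of non-negative rational weights. The influence of a set $S$ on $i$, and her value when the owners are $S\not\ni i$, are

$$\ell_i(S)=\max_k\sum_{j\in S}w^k_{ij},\qquad v_i(S)=f_i(\ell_i(S)).$$

The *curve* $f_i:\mathbb R_+\to\mathbb R_+$ is non-decreasing, and $f_i(0)$ is her inherent value. We call the collection $(\ell_i)$ a *network*. The *graph model* has one circle per buyer.

Functions of the form $\ell_i$ are called XOS. They include all monotone submodular functions that vanish on the empty set [15]. Our algorithms only evaluate valuations, so the circles may be implicit. Our hard instances list them explicitly. We assume that curves can be evaluated in polynomial time, and until Section 5 that valuations are known.

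**Fixed-Price Marketing.** Given a price $p$ and a set $A$, repeatedly add to the current set $S$, initially $A$, any buyer $i$ with $v_i(S)\ge p$. Write $\mathrm{cl}(A)$ for the result, and call $S$ *closed* if $\mathrm{cl}(S)=S$. The strategy $(A,p)$ earns $p\,|\mathrm{cl}(A)\setminus A|$. Let OPT be the largest revenue.

We say that *ratio $\alpha<1$ is NP-hard* if it is NP-hard to distinguish $\mathrm{OPT}\ge t$ from $\mathrm{OPT}\le\alpha't$, for some constant $\alpha'<\alpha$. This rules out a randomized $\alpha$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**The Threshold.** Let $U$ be uniform on $[0,1]$. For a curve $f$ and a rational $y\ge0$, put

$$d_{f,y}(p)=\mathbb P[f(Uy)\ge p].$$

Writing $d=d_{f,y}(p)$, monotonicity of $f$ gives, for all $x,s\ge0$,

$$d>0\ \text{ and }\ f(x)<p\quad\Longrightarrow\quad y>0\ \text{ and }\ x\le(1-d)y, \tag{2}$$

$$f(sy)\ge p\quad\Longrightarrow\quad s\ge1-d. \tag{3}$$

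For a family $\mathcal F$ of curves, not all zero, define

$$\rho(\mathcal F)=\inf\ \frac{\sup_{p}\ \frac pJ\sum_{k=1}^J d_{f_k,y_k}(p)}{\min_k f_k(y_k)}. \tag{4}$$

The infimum is over finite lists $(f_1,y_1),\dots,(f_J,y_J)$, repetitions allowed, with $f_k\in\mathcal F$, $y_k$ rational and $f_k(y_k)>0$. Lists of length one show that $\rho\le1$.

For a single curve, replacing every $y_k$ by the smallest one cannot increase the quotient. Moreover, $\sup_p p\,d_{f,y}(p)=\sup_q(1-q)f(qy)$. Thus (4) reduces to (1), with $y$ rational.

If every curve in $\mathcal F$ satisfies $f(qy)\ge q^rf(y)$, the price $q^r\min_k f_k(y_k)$ shows that $\rho(\mathcal F)\ge(1-q)q^r$. Taking $q=r/(r+1)$ gives the positive entries of the table as lower bounds. Formula (1) gives the matching upper bounds, with $y\to0$ for the S-shaped curve and $y\to\infty$ for the exponential.

## 3 Approximation Algorithm

**Why Plain Random Seeding Falls Short.** We want to sell to a fraction $1-q$ of the optimal customers when the price is lowered so that each needs only a fraction $q$ of her former influence. Consider a star whose leaves are influenced only by its center. Seeding independently with probability $q$ sells to about $q(1-q)n$ buyers. Visiting buyers in random order, and seeding those who have not yet bought, sells to about $n/2$. For small $q$, both are far from $(1-q)n$. The remedy is never to seed a buyer whose cascade is strictly contained in another's.

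**An Optimal Algorithm.** For a price $p$, the procedure $\mathrm{Seed}(p)$ starts with $A=\emptyset$ and $S=\mathrm{cl}(\emptyset)$. While $S\ne V$, it does the following.

1. Compute $\mathrm{cl}(S\cup\{r\})$ for each $r\notin S$. Let $R_1,\dots,R_m$ be the distinct inclusion-maximal sets among these. Choose one representative $r_k\notin S$ with $\mathrm{cl}(S\cup\{r_k\})=R_k$ for each $k$.
2. Pick $k$ uniformly at random, add $r_k$ to $A$, and set $S=R_k$.

It returns $A$. Throughout, $S=\mathrm{cl}(A)$, so when the returned set is seeded all at once, every other buyer pays.

Let $H=\max_i v_i(V\setminus\{i\})$, which we may assume is positive. The full algorithm runs $\mathrm{Seed}(p)$ for $p=H(1-\epsilon)^j$, $0\le j\le\lceil\epsilon^{-1}\ln(n/\epsilon)\rceil$, and returns the best strategy found. It uses $\mathrm{poly}(n,1/\epsilon)$ operations and value queries.

**Theorem 1 (Approximation).** *Suppose valuations are known, influence is XOS, and all curves lie in $\mathcal F$. The expected revenue of the algorithm is at least $(\rho(\mathcal F)-\epsilon)\,\mathrm{OPT}$.*

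The algorithm does not need to know $\mathcal F$. The theorem follows from a bound on sales that holds at every price.

**Proposition 1 (Sales).** *Fix any ordering of $V$. Let $T_i$ be the set of predecessors of $i$, and let $y_i=\ell_i(T_i)$. For every $p>0$, the output $A$ of $\mathrm{Seed}(p)$ satisfies*

$$\mathbb E\,|V\setminus A|\ \ge\ \sum_{i\in V}d_{f_i,y_i}(p).$$

*Remark 1.* Take $f_i(x)=x/\theta_i$ and $p=q\in(0,1)$. If some $k$ seeds activate an entire weighted digraph with thresholds $\theta_i>0$, the procedure activates it with thresholds $q\theta_i$ using at most $k+q(n-k)$ seeds in expectation.

*Proof (of Theorem 1).* Let $(A^*,p^*)$ be optimal, and let $B^*$ be its set of paying customers. Order $A^*$ first, then $B^*$ in order of purchase, then the rest. Then $f_i(y_i)\ge p^*$ for $i\in B^*$. Put $D(p)=\sum_{i\in B^*}d_{f_i,y_i}(p)$. Applying (4) to the list $(f_i,y_i)_{i\in B^*}$ gives

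$$\sup_p\,pD(p)\ge\rho\,p^*|B^*|=\rho\,\mathrm{OPT}.$$

We may assume $\rho>\epsilon$. Seeding all buyers but one shows that $\mathrm{OPT}\ge H$. So prices below $\epsilon H/n$ have $pD(p)\le\epsilon\,\mathrm{OPT}$, while prices above $H$ have $D(p)=0$. As $D$ is non-increasing, rounding any other price down to the grid loses at most a factor $1-\epsilon$. Some grid price therefore has $pD(p)\ge(\rho-\epsilon)\mathrm{OPT}$, and Proposition 1 applies. ∎

*Proof (of Proposition 1).* Write $d_i=d_{f_i,y_i}(p)$. Choose a circle of $i$ that attains $\ell_i(T_i)$, and let $a_i(S)$ be the weight of $S$ in that circle. Thus $a_i$ is additive, $a_i\le\ell_i$, and $a_i(T_i)=y_i$.

Let $S$ be closed and $i\notin S$, so that $f_i(a_i(S))<p$. If $d_i>0$, then (2) gives $y_i>0$ and $a_i(S)\le(1-d_i)y_i$. We may therefore define

$$c_i(S)=\frac{d_i\,y_i}{y_i-a_i(S)}\in[d_i,1].$$

If $d_i=0$, put $c_i(S)=0$. In both cases $c_i$ is non-decreasing on the closed sets that omit $i$.

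During the procedure, give buyer $i$ the *score*

$$0\ \text{ if } i\in A,\qquad 1\ \text{ if } i\in S\setminus A,\qquad c_i(S)\ \text{ if } i\notin S.$$

The total score starts at no less than $\sum_i d_i$ and ends at $|V\setminus A|$. There are at most $n$ iterations, so the following lemma completes the proof. ∎

**Lemma 1.** *Conditioned on the current state, an iteration does not decrease the expected total score.*

*Proof.* Write $c_i=c_i(S)$. Let $\Delta_i^l$ be the change in the score of $i$ if index $l$ is picked. Then $\Delta^l_{r_l}=-c_{r_l}$, and every other $\Delta^l_i$ is non-negative. We must show that $\sum_i\sum_l\Delta^l_i\ge0$.

Define the *private part* of $R_k$ by

$$P_k=R_k\setminus\Big(S\cup\bigcup_{l\ne k}R_l\Big).$$

The private parts are disjoint. Also $r_k\in P_k$, because $r_k\in R_l$ would imply $R_k\subseteq R_l$, which is impossible for $l\neq k$. Hence it suffices to prove, for each $k$,

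$$\sum_{i\in P_k}\sum_l\Delta^l_i\ge0. \tag{5}$$

The only term of this sum that can be negative is $\Delta^k_{r_k}=-c_{r_k}$.

Let $j$ be the first member of $P_k$ in the fixed ordering. We claim that

$$\sum_{l\ne k}\Delta^l_j\ge c_j. \tag{6}$$

This is immediate if $d_j=0$, so suppose $d_j>0$. The sets $R_l$ cover $V$, and no predecessor of $j$ lies in $P_k$. Thus $T_j\subseteq S\cup\bigcup_{l\ne k}R_l$, and additivity gives

$$\sum_{l\ne k}\big(a_j(R_l)-a_j(S)\big)\ge y_j-a_j(S).$$

For $l\ne k$, the set $R_l$ is closed and omits $j$, so

$$\Delta^l_j=c_j(R_l)-c_j=c_j\,\frac{a_j(R_l)-a_j(S)}{y_j-a_j(R_l)}\ \ge\ c_j\,\frac{a_j(R_l)-a_j(S)}{y_j-a_j(S)}.$$

Summing over $l\ne k$ proves (6).

If $j=r_k$, then (6) gives (5). Otherwise, picking $k$ makes $j$ a paying customer, so $\Delta^k_j=1-c_j$. Together with (6), this gives $\sum_l\Delta^l_j\ge1\ge c_{r_k}$, and (5) follows again. ∎

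## 4 Hardness of Approximation

**Theorem 2 (Hardness).** *Fix a family $\mathcal F$ and $\epsilon>0$, and consider known valuations with curves in $\mathcal F$. Whenever the stated ratio is below 1:*

*(a) With XOS influence, ratio $\rho(\mathcal F)+\epsilon$ is NP-hard.*

*(b) In the graph model, assuming the UGC, ratio $2\rho(\mathcal F)+\epsilon$ is NP-hard.*

Thus a constant ratio is achievable precisely when $\rho>0$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and, for the graph model, the UGC. For one curve this condition is simple.

**Corollary 1.** *For a nonzero curve $f$, we have $\rho(f)>0$ if and only if there is $c>0$ with $f(y/2)\ge c\,f(y)$ for all rational $y\geq 0$.*

*Proof.* Given $c$, take $q=1/2$ in (1). Conversely, fix a rational $0<\beta<\rho(f)$. Whenever $f(y)>0$, some $q$ has $(1-q)f(qy)\ge\beta f(y)$. This forces $q\le1-\beta$, and hence $f((1-\beta)y)\ge\beta f(y)$. Iterate $\lceil1/\beta\rceil$ times. ∎

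For a network, let $N(q)$ be the maximum, over all orderings, of the fraction of buyers who receive influence at least $q$ from their predecessors. Equivalently, $N(q)$ is the largest fraction that can be made to pay when buying requires influence $q$. Indeed, given an ordering we can seed those who fall short, and given a cascade we can order the buyers by adoption time.

Theorem 2 rests on two gap problems. In both, $\gamma\in(0,1/2)$ is any fixed rational.

**Proposition 2 (XOS influence).** *There is a constant $K=K(\gamma)$ for which the following holds. For networks in which each buyer has $K$ circles, each of total weight 1, it is NP-hard to distinguish:*

- *Yes: some set $A$ with $|A|\le\gamma n$ has $\ell_i(A)=1$ for all $i\in V$.*
- *No: for every set $S$, at most $\gamma n$ buyers $i\in V$ have $\ell_i(S)>|S|/n+\gamma$.*

*In the Yes case $N(1)\ge1-\gamma$. In the No case $N(q)\le1-q+2\gamma$ for all $q\in[0,1]$.*

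**Proposition 3 (Graph model).** *Assume the UGC. For one-circle networks in which each circle has total weight at most 2, it is NP-hard to distinguish:*

- *Yes: $N(1)\ge1-\gamma$.*
- *No: $N(q)\le2(1-q)+\gamma$ for all $q\in[0,1]$.*

*Proof (of Theorem 2).* Fix a list $(f_k,y_k)_{k\le J}$ whose quotient in (4) is $R/h\le\rho+\epsilon/4$, where $R$ is the numerator and $h$ the denominator. Take $J$ disjoint copies of the network from Proposition 2 for part (a), or from Proposition 3 for part (b). In copy $k$, multiply all weights by $y_k$ and give every buyer the curve $f_k$.

In the Yes case, price $h$ earns at least $(1-\gamma)h$ per buyer.

In the No case, consider any strategy with price $p$. By (3), a customer in copy $k$ needs unscaled influence at least $1-d_{f_k,y_k}(p)$. So at most a fraction $\kappa\,d_{f_k,y_k}(p)+2\gamma$ of that copy pays, where $\kappa=1$ in (a) and $\kappa=2$ in (b). Nobody buys above the constant price $h'=\max_kf_k(2y_k)$. Revenue per buyer is therefore at most $\kappa R+2\gamma h'$. Taking $\gamma$ small proves both parts. ∎

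*Proof (of Proposition 2).* A Label Cover instance is a biregular bipartite graph $(X,Y,E)$ with alphabets $\Sigma_X,\Sigma_Y$ and a map $\pi_e:\Sigma_X\to\Sigma_Y$ for each edge. A labeling $\lambda$ satisfies $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$. For every $\eta>0$ there are constant-size alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $\eta$ of the edges [3,4,20]. See [8] for the regular form. Set

$$\delta=\gamma/3,\qquad L=\lceil1/\gamma\rceil,\qquad t=\lceil\delta^{-3}\rceil,\qquad\eta=\delta^3/L.$$

The buyers are the triples $(v,z,\mathbf u)\in Y\times[L]^{\Sigma_Y}\times X^t$. Given a set $S$ of buyers, let $s_v$ be its density among the buyers with first coordinate $v$. Let $s_{v,b}$ be its density among those that also have $z_b=1$. Put

$$g_u(S)=\max_{a\in\Sigma_X}\ \mathbb E_{e=(u,v)}\big[s_{v,\pi_e(a)}\big],$$

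where $e$ is a uniform edge at $u$. The influence on a buyer with third coordinate $\mathbf u=(u_1,\dots,u_t)$ is $\frac1t\sum_hg_{u_h}(S)$. This is a maximum of $K=|\Sigma_X|^t$ additive functions, each of total weight 1. The construction has polynomial size.

*Yes case.* If $\lambda$ satisfies every edge, let $A=\{(v,z,\mathbf u):z_{\lambda(v)}=1\}$. Its density is $1/L\le\gamma$, and $g_u(A)=1$ for every $u$.

*No case.* Fix $S$, of density $s$. On the buyers with first coordinate $v$, the functions $\chi_b=L\,\mathbb 1[z_b=1]-1$ are orthogonal under the uniform measure. They have squared norm $L-1$, and $\langle\mathbb 1_S,\chi_b\rangle=s_{v,b}-s_v$. Bessel's inequality gives $\sum_b(s_{v,b}-s_v)^2\le L$. Hence the list

$$\Lambda_v=\{b:s_{v,b}>s_v+\delta\}$$

has at most $L/\delta^2$ members.

Label each $u$ by a label $a_u$ attaining $g_u(S)$. Label each $v$ by a random member of $\Lambda_v$, or arbitrarily if the list is empty. By soundness, the fraction of edges with $\pi_e(a_u)\in\Lambda_v$ is at most $\eta L/\delta^2=\delta$. Biregularity now gives $\mathbb E_u\,g_u(S)\le s+2\delta$.

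The influence on a uniformly random buyer is an average of $t$ independent copies of $g_u(S)\in[0,1]$. By Chebyshev's inequality, it exceeds $s+3\delta=s+\gamma$ with probability at most $1/(4t\delta^2)\le\gamma$.

Finally, fix an ordering and $q\in(\gamma,1]$. The first $\lceil(q-\gamma)n\rceil$ buyers have all their predecessors in one set of size less than $(q-\gamma)n$. So at most $\gamma n$ of them receive influence $q$ or more. At most $(1-q+\gamma)n$ buyers remain, which gives $N(q)\le1-q+2\gamma$. For $q\le\gamma$ this bound is trivial. ∎

*Proof (of Proposition 3).* We use the main theorem of [11], in the gap form that its reduction establishes. Fix $m$ and a payoff in $[0,1]$ for each relative order of an $m$-tuple. An instance is a list of $m$-tuples of distinct variables, and an ordering of the variables earns the average payoff of the tuples. Under the UGC, for every $\delta>0$, it is NP-hard to distinguish two cases: some ordering earns at least the maximum payoff minus $\delta$, or every ordering earns at most the payoff of a random ordering plus $\delta$. (Weights on tuples are removed by rounding and repetition.)

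Take $\delta=(\gamma/5)^2$ and $m=\lceil1/\delta\rceil$. Let the payoff be the fraction of pairs in the tuple that appear in the listed order. Form a directed multigraph with an arc $u_a\to u_b$ for each tuple $(u_1,\dots,u_m)$ and each $a<b$. Let $M$ be the number of arcs, and discard isolated variables. In the Yes case, some ordering has a fraction at least $1-\delta$ of the arcs pointing forward. In the No case, no ordering has more than $\frac12+\delta$.

Create $\deg^-(v)$ buyers, called copies, for each variable $v$ of positive in-degree. The influence of $S$ on a copy of $v$ is

$$\frac1{1-\sqrt\delta}\cdot\frac1{\deg^-(v)}\sum_{u\to v}(\text{fraction of the copies of }u\text{ that lie in }S).$$

A variable of in-degree zero gets one copy, which receives no influence. Such a variable is first in some tuple, so there are at most $M/\binom m2\le\delta M$ of them. Thus $M\le n\le(1+\delta)M$.

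*Yes case.* Order the copies as their variables are ordered. By Markov's inequality, all but $\sqrt\delta M$ of the $M$ influenced copies belong to variables with at most a fraction $\sqrt\delta$ of their incoming arcs pointing backward. These copies receive influence at least 1. So $N(1)\ge(1-\sqrt\delta)/(1+\delta)\ge1-\gamma$.

*No case.* For a set $Z$ of variables, let $\mu^-(Z)$, $\mu^+(Z)$ and $\mu(Z)$ be the fractions of arcs with head, tail and both ends in $Z$, respectively.

Put the complement of $Z$ before $Z$, and order each part randomly. The expected forward fraction is $\frac12+\frac12(\mu^-(Z)-\mu^+(Z))$, so $\mu^-(Z)-\mu^+(Z)\le2\delta$. If $k$ is the number of members of $Z$ in a random tuple, it follows that

$$\mathbb E[k/m]=\tfrac12\big(\mu^-(Z)+\mu^+(Z)\big)\ge\mu^-(Z)-\delta.$$

Consequently,

$$\mu(Z)=\mathbb E\,\frac{k(k-1)}{m(m-1)}\ \ge\ \big(\mathbb E[k/m]\big)^2-\frac1m\ \ge\ \mu^-(Z)^2-3\delta.$$

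Next, order $Z$ arbitrarily. Let $\beta$ be the fraction of all arcs that lie inside $Z$ and point backward. Place this block first or last by a fair coin, and order the other variables randomly. The expected forward fraction is $\frac12+\frac12\mu(Z)-\beta$. Therefore

$$2\beta\ \ge\ \mu(Z)-2\delta\ \ge\ \mu^-(Z)^2-5\delta. \tag{7}$$

Now fix an ordering of the buyers and $q\in(0,1]$. Let $B$ be the set of buyers who receive influence at least $q$ from their predecessors. Put $b=|B|/M$ and $q'=q(1-\sqrt\delta)$. Choose one copy of every variable, uniformly and independently. Let $Z$ consist of the variables whose chosen copy lies in $B$, ordered as those copies are.

Then $\mathbb E\,\mu^-(Z)=b$. Given any copy of $v$ in $B$, a random arc into $v$ comes from a later chosen copy with probability at most $1-q'$. Hence $\mathbb E\,\beta\le b(1-q')$. Taking expectations in (7) and using convexity gives $b^2-5\delta\le2b(1-q')$. Thus

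$$|B|/n\le b\le2(1-q')+\sqrt{5\delta}\le2(1-q)+\gamma.\qquad∎$$

## 5 Random Inherent Valuations

We now take $v_i(S)=\omega_i+f_i(\ell_i(S))$, where each $f_i$ is concave with $f_i(0)=0$, as in [16]. The network and curves are known. The $\omega_i$ are random in an interval $[0,\bar\omega]$, and the seller can evaluate their marginal tail probabilities. She commits to $(A,p)$ before they are drawn, and OPT is the largest expected revenue. We assume the externalities are not all zero.

**Theorem 3 (Arbitrary distributions).** *In this setting, for every small $\epsilon>0$:*

*(a) For XOS influence and any joint distribution of the $\omega_i$, there is a randomized polynomial-time $(\frac14-\epsilon)$-approximation.*

*(b) For XOS influence, ratio $\frac14+\epsilon$ is NP-hard.*

*(c) Assuming the UGC, there is an absolute constant $\epsilon_0>0$ such that ratio $\frac12-\epsilon_0$ is NP-hard in the graph model.*

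*Parts (b) and (c) hold with $f_i(x)=\min\{x,1\}$ and with the $\omega_i$ drawn independently from a fixed exponential distribution truncated to $[0,1]$. They also hold if prices are restricted to $[0,1]$.*

*Remark 2.* A truncated exponential has a log-concave density, and hence a monotone hazard rate. Its density is positive, differentiable and bounded. It therefore meets every condition in Remark 1 of [16] except that the density be non-decreasing.

*Proof.* (a) The function $e_i=f_i\circ\ell_i$ is monotone and subadditive. Put

$$W(p)=p\sum_i\mathbb P\big[\omega_i+e_i(V\setminus\{i\})\ge p\big].$$

Clearly $\mathrm{OPT}\le\sup_pW(p)$. With $H=\max_ie_i(V\setminus\{i\})>0$, we have $W(H)\ge H$, so only prices in $[H/n,H+\bar\omega]$ matter. A geometric grid on this interval yields $p$ with $W(p)\ge(1-\epsilon)\mathrm{OPT}$.

Consider the deterministic cascade at price $p/2$ with all inherent values set to zero. Find an inclusion-minimal set $Q$ whose closure is $V$, by starting from $V$ and deleting buyers while possible. Post the price $p/2$, and seed either $Q$ or $V\setminus Q$ by a fair coin.

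If $Q$ is seeded, everyone outside $Q$ pays. Suppose instead that $V\setminus Q$ is seeded. Minimality implies $e_i(Q\setminus\{i\})<p/2$ for each $i\in Q$. By subadditivity,

$$e_i(V\setminus Q)\ge e_i(V\setminus\{i\})-p/2.$$

So $i\in Q$ pays whenever $\omega_i+e_i(V\setminus\{i\})\ge p$. The expected revenue is at least $W(p)/4$.

(b) Give a network the curve $\min\{x,1\}$, and choose the rate of the exponential so that $\mathbb P[\omega_i>\gamma]\le\gamma$. We claim that

$$N(1)\ \le\ \mathrm{OPT}/n\ \le\ \sup_{0\le q\le1}qN(q)+3\gamma. \tag{8}$$

The lower bound uses price 1. For the upper bound, values are at most 2, so buyers with $\omega_i>\gamma$ contribute at most $2\gamma n$ in expectation. Any other buyer pays $p$ only if $p\le1+\gamma$ and she receives influence at least $q=\max\{p-\gamma,0\}$. Such buyers contribute at most $(q+\gamma)N(q)n$. This proves (8).

For the networks of Proposition 2, (8) gives $\mathrm{OPT}/n\ge1-\gamma$ in the Yes case and $\mathrm{OPT}/n\le\frac14+5\gamma$ in the No case.

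(c) Proposition 3 and (8) already rule out ratios above $\frac12$. To go below $\frac12$, we add a small second market in which even a deep discount loses sales. Let $c$ be the constant of Lemma 2 below. Reduce one SAT instance to both Proposition 3 and Lemma 2. Take disjoint copies of the two networks so that their populations are in the ratio $1:2c$. Taking copies does not change the function $N$ of either part. Measure revenue in units of the first population.

In the Yes case, price 1 earns at least $1-\gamma+2c(1-c)=1+2c-2c^2-\gamma$.

In the No case we apply (8). For $q\ge\frac13$, the relevant product is at most

$$q\big[2(1-q)+\gamma+2c(1-2c)\big]\le\tfrac12\big(1+c(1-2c)\big)^2+\gamma\le\tfrac12\big(1+2c-3c^2\big)+\gamma.$$

For $q<\frac13$ it is at most $(1+2c)/3$, which is smaller. As $\gamma\to0$, the ratio of the No bound to the Yes bound tends to

$$\frac12\cdot\frac{1+2c-3c^2}{1+2c-2c^2}<\frac12.$$

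Since $c$ does not depend on $\gamma$, a small fixed $\gamma$ proves (c). ∎

**Lemma 2.** *There is a rational constant $c\in(0,\frac1{60}]$ for which it is NP-hard to distinguish one-circle networks with $N(1)\ge1-c$ from those with $N(\frac13)\le1-2c$.*

*Proof.* Take a network from Proposition 2 with $\gamma=1/20$, and put $c=1/(20(K+2))$. Build a one-circle network on $(K+2)n$ buyers, with the following members for each $i\in V$:

- a buyer $(i,k)$ for each circle $k$ of $i$, who gives weight $w^k_{ij}$ to each original buyer $j$;
- a buyer $i'$, who gives weight 1 to each $(i,k)$;
- the original buyer $i$, who now gives weight $1/n$ to each $j'$.

In the Yes case, seed $A$ and let buying require influence 1. For each $i$, some $(i,k)$ buys. Then every $i'$ buys, then every remaining original buyer, and finally every remaining $(i,k)$. Since $|A|\le n/20$, we get $N(1)\ge1-c$.

In the No case, suppose $N(\frac13)>1-2c$. Then some set $Z$ of fewer than $n/10$ seeds makes everyone an owner when buying requires influence $\frac13$. Consider the moment just before the first original buyer outside $Z$ buys. The original buyers who own the good are those of $S=Z\cap V$. All but $n/20$ indices $i$ have $\ell_i(S)\le3/20<1/3$. So $i'$ can be an owner only if $i$ is one of these exceptions, or $Z$ contains $i'$ or some $(i,k)$. At most $3n/20$ of the buyers $i'$ are therefore owners. No original buyer receives influence $\frac13$, a contradiction. ∎

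## References

1. Ackerman, E., Ben-Zwi, O., Wolfovitz, G.: Combinatorial model and bounds for target set selection. Theoretical Computer Science 411 (2010)
2. Akhlaghpour, H., Ghodsi, M., Haghpanah, N., Mirrokni, V.S., Mahini, H., Nikzad, A.: Optimal iterative pricing over social networks. In: WINE (2010)
3. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM 45(3) (1998)
4. Arora, S., Safra, S.: Probabilistic checking of proofs: a new characterization of NP. J. ACM 45(1) (1998)
5. Bellare, M., Goldreich, O., Sudan, M.: Free bits, PCPs, and nonapproximability: towards tight results. SIAM J. Comput. 27(3) (1998)
6. Chen, N.: On the approximability of influence in social networks. SIAM J. Discrete Math. 23(3) (2009)
7. Dou, Y., Niculescu, M.F., Wu, D.J.: Engineering optimal network effects via social media features and seeding in markets for digital goods and services. Information Systems Research 24(1) (2013)
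8. Feige, U.: A threshold of ln n for approximating set cover. J. ACM 45(4) (1998)
9. Fotakis, D., Siminelakis, P.: On the efficiency of influence-and-exploit strategies for revenue maximization under positive externalities. arXiv:1110.1894 (2011)
10. Goyal, A., Bonchi, F., Lakshmanan, L.V.S., Venkatasubramanian, S.: Approximation analysis of influence spread in social networks. arXiv:1008.2005 (2010)
11. Guruswami, V., Håstad, J., Manokaran, R., Raghavendra, P., Charikar, M.: Beating the random ordering is hard: every ordering CSP is approximation resistant. SIAM J. Comput. 40(3), 878–914 (2011)
12. Hartline, J.D., Mirrokni, V.S., Sundararajan, M.: Optimal marketing strategies over social networks. In: WWW (2008)
13. Kempe, D., Kleinberg, J., Tardos, É.: Maximizing the spread of influence through a social network. In: KDD (2003)
14. Khot, S.: On the power of unique 2-prover 1-round games. In: STOC (2002)
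15. Lehmann, B., Lehmann, D., Nisan, N.: Combinatorial auctions with decreasing marginal utilities. Games and Economic Behavior 55(2) (2006)
16. Mirrokni, V.S., Roch, S., Sundararajan, M.: On fixed-price marketing for goods with positive network externalities. In: WINE (2012)
17. Mossel, E., Roch, S.: On the submodularity of influence in social networks. In: STOC (2007)
18. OpenAI: The Unique Games Theorem. Preprint, github.com/openai/math (2026)
19. Ore, O.: Theory of Graphs. American Mathematical Society (1962)
20. Raz, R.: A parallel repetition theorem. SIAM J. Comput. 27(3) (1998)
21. Schoenebeck, G., Tao, B.: Beyond worst-case (in)approximability of nonsubmodular influence maximization. arXiv:1710.02827 (2017)
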